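\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Adj}{Adj}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{A linear hyperbolic system that is $L^\infty$-exactly controllable but has no bounded linear control law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear one-dimensional hyperbolic systems with diagonal internal coupling, Chitour, Fueyo, Mazanti, and Sigalotti proved that a Hautus condition, a B\'ezout identity over Radon measures, and $L^1$-exact controllability are equivalent. We construct a system of three equations with two boundary controls, smooth speeds that touch on Cantor sets, and constant non-diagonal coupling, which satisfies the Hautus condition and is $L^q$-exactly controllable for every $q\in(1,+\infty]$, but not for $q=1$. In $L^\infty$, its controls cannot be chosen as a bounded linear, or even locally Lipschitz, function of the initial state, and no linear feedback stabilizes it exponentially. We also prove that, for Lipschitz speeds and bounded coupling, there is no such example with one control or with two equations.

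\vspace{1em}
\noindent Keywords: hyperbolic systems, boundary controls, exact controllability, B\'ezout identity, stabilization, measure algebras.
\end{abstract}

\section{Introduction}

Systems of transport equations controlled at the boundary describe open channels, pipelines, and electrical lines, and their controllability is a classical subject (see, e.g., \cite{Russell,BC} and the recent survey \cite{HOsurvey}). We consider here systems of the form
\begin{equation}\label{eq:sys}
\begin{cases}
\partial_tR(t,x)+\Lambda(x)\partial_xR(t,x)+D(x)R(t,x)=0,& t>0,\ x\in(0,1),\\[3pt]
\begin{pmatrix}R^+(t,0)\\R^-(t,1)\end{pmatrix}
=M\begin{pmatrix}R^+(t,1)\\R^-(t,0)\end{pmatrix}+Bu(t),& t>0,
\end{cases}
\end{equation}
with $R(t,x)\in\R^n$ and $u(t)\in\R^m$. The matrix $\Lambda(x)$ is diagonal and invertible, and $R^+$ and $R^-$ collect the components with positive and negative speeds. States and controls are taken in $L^q$.

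When $q=2$, an exactly controllable system can be steered by a control that is a bounded linear function of the data, namely the control of least norm. For other exponents this argument is not available. Still, the usual constructions for \eqref{eq:sys}, by characteristics, backstepping, or realization theory, also produce linear control laws. Our aim is to show that such laws need not exist, and thereby to mark a limit of the frequency-domain approach of Chitour, Fueyo, Mazanti, and Sigalotti \cite{CFMS}.

These authors assume that $D(x)$ is diagonal and allow the speeds to coincide. They prove that $L^1$-exact controllability is equivalent to a B\'ezout identity over Radon measures and, through the corona theorem of \cite{FC}, to a Hautus condition \cite[Theorem~5.2]{CFMS}. They conjecture that the same condition characterizes $L^q$-exact controllability for $1<q<+\infty$. Non-diagonal couplings have been treated mainly for one-sided controls \cite{Russell,CN,HO}. The perturbation methods used for them exclude, in essence, any coupling between components whose speeds meet (see \cite[Section~4]{HOsurvey}).

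Without such a restriction, singular continuous measures enter the problem. Their Fourier transform need not decide their invertibility \cite{WP}, and their spectrum on $L^q$ may depend on $q$ \cite{Igari,Zafran,Sarnak}. These known effects concern a single convolution operator. Such an operator is invertible on $L^1$ if and only if it is invertible on $L^\infty$, and its inverse is linear. One could therefore hope to recover the B\'ezout identity for general $D$ by adding controllability in the other spaces $L^q$ to the Hautus condition. The following example shows that even this fails. Consider
\begin{equation}\label{eq:ex}
\begin{cases}
\partial_tR_i+\lambda_i(x)\partial_xR_i=0,\qquad R_i(t,0)=u_i(t),\qquad i=1,2,\\
\partial_tR_3+\partial_xR_3+2\gamma_1R_1+2\gamma_2R_2=0,\\
R_3(t,0)=R_3(t,1)+u_1(t)+u_2(t),
\end{cases}
\end{equation}
where the real constants $\gamma_1,\gamma_2$ lie in the open region
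\begin{equation}\label{eq:gamma}
1<\gamma_2^2<\gamma_1<\gamma_2^3.
\end{equation}
We construct $C^\infty$ speeds $\lambda_1,\lambda_2$, close to $1$ and equal to $1$ on Cantor sets of positive measure, with the following property (Theorem~\ref{th:main}). For all but countably many pairs satisfying \eqref{eq:gamma}, System~\eqref{eq:ex} satisfies the Hautus condition and is $L^q$-exactly controllable precisely for $q\in(1,+\infty]$. The only exponent that is lost is thus the one for which the criterion of \cite{CFMS} was proved. In $L^\infty$, every initial state can be driven to zero in a fixed time, at a cost proportional to its norm. However, no choice of these controls is Lipschitz continuous on any ball, and no linear feedback yields exponential stability. Since $D$ is not diagonal, the example does not contradict the conjecture of \cite{CFMS}.

Our second result (Theorem~\ref{th:general}) holds for all Lipschitz speeds and bounded couplings. It shows that, together with a rank condition, the B\'ezout identity characterizes $L^\infty$-exact controllability \emph{by bounded linear control laws}. It also shows that such laws always exist for $L^\infty$-exactly controllable systems with $m=1$ or $n\le2$. Hence \eqref{eq:ex} has the least possible numbers of equations and of controls.

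Abstract controllable systems in Banach spaces that are not stabilizable were already known \cite{Prz}. A well-known linear equation with bounded solutions but no bounded linear solution operator is the divergence equation of Bourgain and Brezis \cite{BB}. We know of no earlier example among hyperbolic boundary control systems. Ours rests on two measures on the circle that generate a proper ideal of the measure algebra, although the associated convolution equation is always solvable in $L^\infty$. Their choice was suggested by the difference between ``degraded'' and ``less noisy'' channels in information theory \cite{KM,MP}.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:prob} rewrites \eqref{eq:sys} as a convolution equation and defines the controllability notions. The two theorems are stated in Section~\ref{sec:main}, which also proves the second one. Section~\ref{sec:ex} constructs the example, with one estimate deferred to the Appendix.

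\section{Notation}\label{sec:not}

We set $\T=\R/\Z$ and $\cX^q=L^q((0,1),\R^n)$, and $q'$ is the conjugate exponent of $q\in[1,+\infty]$. The norm of every $L^q$ space is written $\|\cdot\|_q$. Functions and measures are real. The Dirac mass at $a$ is $\delta_a$, and $\check\mu$ is the image of a measure $\mu$ under $t\mapsto-t$. For a compactly supported measure on $\R$, we put $\widehat\mu(p)=\int e^{-pt}\,d\mu(t)$, $p\in\mathbb C$. Finite measures on $\R$ are also regarded as measures on $\T$, by projection. Determinants and adjugates of matrices of measures are taken with respect to the convolution $*$. The image of the Lebesgue measure of $[0,1]$ under a function $\theta$ is denoted by $\theta_\#dx$.

For a Laurent polynomial $\sigma(z)=\sum_k\sigma_kz^k$ and $a\in\R$, we set $\sigma[a]=\sum_k\sigma_k\delta_{ka}$. Products of polynomials then correspond to convolutions. We call $\sigma$ a \emph{probability polynomial} if its coefficients are nonnegative and add up to $1$.

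\section{Controllability problems for internally coupled systems}\label{sec:prob}

We assume that $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, where the $\lambda_i$ are Lipschitz continuous and do not vanish on $[0,1]$, and that $D$ is any matrix with entries in $L^\infty(0,1)$. Let $I_+$ and $I_-$ be the sets of indices of the positive and negative speeds, and $\Pi_\pm$ the corresponding coordinate projections. We set
\[
\tau_i=\int_0^1\frac{dx}{|\lambda_i(x)|},\qquad T_\pm=\sum_{i\in I_\pm}\tau_i,\qquad T_*=T_++T_-.
\]

\subsection{Transformation into a convolution equation}

Solutions are understood along characteristics, as in \cite{CN,HOsurvey}. We use the following standard facts, given by the usual fixed point argument. For an initial state in $\cX^q$ and any $L^q$ boundary forcing in place of $Bu$, System~\eqref{eq:sys} has a unique solution on $[0,T]$. Its states and its traces at $x=0$ and $x=1$ are bounded linear functions of the data in the $L^q$ norms, and $t\mapsto R(t,\cdot)$ is continuous in $\cX^1$. If $M$ is invertible, the same holds backward in time.

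The differential equation can also be solved in the $x$ direction. Its solutions on $\R\times[0,1]$ are the functions $R(\cdot,x)=\Phi(x)*w$, where $w=R(\cdot,0)\in L^q_{\rm loc}(\R,\R^n)$ is arbitrary and the matrix of measures $\Phi(x)$ is determined by
\begin{equation}\label{eq:ode}
\partial_x\widehat\Phi=(-p\Lambda^{-1}+G)\widehat\Phi,\qquad \Phi(0)=\delta_0I_n,\qquad G=-\Lambda^{-1}D.
\end{equation}
Explicitly, if $\Phi_0(x,y)$ is the diagonal matrix of the Dirac masses at $\int_y^x1/\lambda_i$, then
\begin{equation}\label{eq:dyson}
\Phi(x)=\sum_{k\ge0}\ \int_{0<x_1<\dots<x_k<x}\Phi_0(x,x_k)*G(x_k)\Phi_0(x_k,x_{k-1})*\dots*G(x_1)\Phi_0(x_1,0).
\end{equation}
The series converges in total variation and is supported in $[-T_-,T_+]$. In particular, $R(t,\cdot)$ depends only on the values of $w$ in $[t-T_*,t+T_*]$. The boundary condition becomes
\begin{equation}\label{eq:Q}
Q*w=Bu,\qquad Q=(\Pi_+-M\Pi_-)\delta_0+(\Pi_--M\Pi_+)\Phi(1).
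\end{equation}
For diagonal $D$, this is the kernel $Q$ of \cite{CFMS}, up to an invertible diagonal factor made of multiples of Dirac masses.

\begin{lemma}\label{lem:det}
Let $M$ be invertible. Then $\Delta=\det Q$ is supported in $[-T_-,T_+]$. Among Radon measures, it has a convolution inverse $\Delta_+^{-1}$ supported in $[T_-,+\infty)$ and a convolution inverse $\Delta_-^{-1}$ supported in $(-\infty,-T_+]$.
\end{lemma}

\begin{proof}
For sets of indices $I,J$ of the same size, let $\Phi_{I,J}$ be the corresponding minor of $\Phi(1)$, with $\Phi_{\emptyset,\emptyset}=\delta_0$. The matrix of all minors of $\widehat\Phi$ of a given size solves an equation of the form \eqref{eq:ode}. In it, $1/\lambda_i$ is replaced by $\sum_{i\in I}1/\lambda_i$, and $G$ by a bounded matrix with diagonal entries $\sum_{i\in I}G_{ii}$. By the analogue of \eqref{eq:dyson}, $\Phi_{I,J}$ is a superposition of Dirac masses at the points
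\[
\int_0^1\sum_{i\in I(x)}\frac{dx}{\lambda_i(x)},
\]
where $I(\cdot)$ is a step function going from $J$ to $I$. Such a point lies in $[-T_-,T_+]$, and equals $\pm T_\pm$ only if $I(\cdot)\equiv I_\pm$. So the only minor with an atom at $\pm T_\pm$ is $\Phi_{I_\pm,I_\pm}$, and this atom has mass $\exp\int_0^1\sum_{i\in I_\pm}G_{ii}\neq0$.

By the Cauchy--Binet formula, $\Delta$ is a linear combination of the $\Phi_{I,J}$. Up to sign, the coefficient of $\Phi_{I_+,I_+}$ is $\det M$ and that of $\Phi_{I_-,I_-}$ is $1$. Hence $\Delta$ has nonzero atoms at both ends of $[-T_-,T_+]$. Write $\Delta=c\,\delta_{-T_-}*(\delta_0-\Delta')$, with $\Delta'$ carried by $(0,T_*]$. For large $\omega$, the total variation of $e^{-\omega t}\Delta'$ is less than $1$, and a Neumann series gives $\Delta_+^{-1}$. The other endpoint gives $\Delta_-^{-1}$.
\end{proof}

When all speeds are positive, we set $H(p)=\widehat{\Phi(1)}(p)^{-1}-M$ and call \emph{Hautus condition} the inequality
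\begin{equation}\label{eq:hautus}
\inf\left\{\|g^TH(p)\|+\|g^TB\|\;\middle|\;p\in\mathbb C,\ g\in\mathbb C^n,\ \|g\|=1\right\}>0.
\end{equation}
For diagonal $D$, the matrix $H$ is that of \cite{CFMS} up to a constant invertible factor on the right, so \eqref{eq:hautus} is the condition of \cite[Theorem~5.2]{CFMS}.

\subsection{Controllability notions}

\begin{definition}
System~\eqref{eq:sys} is \emph{$L^q$-exactly controllable in time $T$} if, for all $\phi,\psi\in\cX^q$, some $u\in L^q((0,T),\R^m)$ steers $\phi$ to $\psi$ in time $T$. It is \emph{$L^q$-null controllable in time $T$} if this holds for $\psi=0$. It is \emph{linearly $L^q$-exactly controllable in time $T$} if $u$ can be chosen as a bounded linear function of $(\phi,\psi)$.
\end{definition}

\begin{definition}
Let $W$ be the Banach space of controls on $(0,+\infty)$ with finite norm $\sum_{k\ge0}\|u\|_{L^\infty(k,k+1)}$. A \emph{stabilizing law} is a map $\cU\colon\cX^\infty\to W$ such that, for every $\phi$, the solution with initial state $\phi$ and control $\cU(\phi)$ tends to $0$ in $\cX^\infty$ as $t\to+\infty$.
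\end{definition}

Any choice of bounded null controls, extended by zero, is a stabilizing law.

\begin{lemma}\label{lem:rank}
If \eqref{eq:sys} is $L^q$-exactly controllable in time $T$ for some $q$ and $T$, then $\rank[M,B]=n$.
\end{lemma}

\begin{proof}
Let $g^T[M,B]=0$, so that $g$ is orthogonal to the vector of incoming boundary values. Let $x_i(s)$ be the position of the $i$th characteristic a time $s$ after it enters $[0,1]$. Integration along characteristics gives, for every solution and as $\varepsilon\to0$,
\[
\int_0^\varepsilon\Bigl|\sum_ig_iR_i(T,x_i(s))\Bigr|ds\le C\int_{T-\varepsilon}^T\int_{\min(x,1-x)\le C\varepsilon}\|R(t,x)\|\,dx\,dt=o(\varepsilon),
\]
by continuity in $\cX^1$. Since the constant state $g$ is reachable, $g=0$.
\end{proof}

\section{Controllability and the B\'ezout identity}\label{sec:main}

\subsection{Statement of the main results}

\begin{theorem}\label{th:main}
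For every integer $r\ge0$, there exist positive functions $\lambda_1,\lambda_2\in C^\infty([0,1])$, arbitrarily close to $1$ in $C^r([0,1])$, such that, for all but countably many $(\gamma_1,\gamma_2)$ satisfying \eqref{eq:gamma}, System~\eqref{eq:ex} has the following properties.
\begin{enumerate}
\item It satisfies the Hautus condition \eqref{eq:hautus}. For every $q\in(1,+\infty]$, it is $L^q$-exactly controllable in every time $T\ge1+\max(\tau_1,\tau_2)$, and in particular in time $T_*$.
\item It is not $L^1$-null controllable in any time.
\item None of its stabilizing laws is Lipschitz continuous on a nonempty open subset of $\cX^\infty$. In particular, it is not linearly $L^\infty$-exactly controllable in any time.
\end{enumerate}
\end{theorem}

\begin{corollary}
For these systems, there is no linear map $\phi\mapsto u$ on $\cX^\infty$ whose trajectories satisfy $\|R(t,\cdot)\|_\infty\le Ce^{-\omega t}\|\phi\|_\infty$ for some $C,\omega>0$. Thus no linear feedback, whether static, dynamic, or time-varying, stabilizes them exponentially in $L^\infty$.
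\end{corollary}

\begin{proof}
The values of $u_i$ on $(t-\tau_i,t)$ are those of $R_i(t,\cdot)$. So $u$ decays exponentially too, and $\phi\mapsto u$ would be a bounded linear stabilizing law.
\end{proof}

The next result identifies what the B\'ezout identity characterizes for general $D$, and shows that the size of \eqref{eq:ex} cannot be reduced. For diagonal $D$, the equivalence of its first two items is essentially contained in \cite{CFMS}.

\begin{theorem}\label{th:general}
Under the assumptions of Section~\ref{sec:prob}, the following assertions are equivalent:
\begin{enumerate}
\item System~\eqref{eq:sys} is $L^1$-exactly controllable in some time;
\item $\rank[M,B]=n$, and there exist matrices $X,Y$ of compactly supported measures such that
\begin{equation}\label{eq:bezout}
Q*X+BY=\delta_0I_n;
\end{equation}
\item For every $q\in[1,+\infty]$, System~\eqref{eq:sys} is linearly $L^q$-exactly controllable in some time;
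\item System~\eqref{eq:sys} is linearly $L^\infty$-exactly controllable in some time.
\end{enumerate}
If $\rank B\le1$ or $\rank B=n$, and in particular if $m=1$ or $n\le2$, they are also equivalent to:
\begin{enumerate}
\setcounter{enumi}{4}
\item System~\eqref{eq:sys} is $L^\infty$-exactly controllable in some time.
\end{enumerate}
\end{theorem}

\subsection{B\'ezout identity approach}

The following lemma serves for both theorems. Its first case follows the compactness argument of \cite[Proposition~A.1]{CFMS}, and its second case uses the averaging method of \cite{Rudin}.

\begin{lemma}\label{lem:bez}
Let $(\mathbb G,I)$ be $(\R,[0,1])$ or $(\T,\T)$, and let $P$ be a matrix of compactly supported measures on $\mathbb G$. Assume that, for every $e\in L^q$ supported in $I$, the equation $P*v=e$ has a solution $v=S(e)$ supported in a fixed compact set, with $\|S(e)\|_q\le C\|e\|_q$. If $q=1$, or if $q=+\infty$ and $S$ is linear, then $P$ has a right inverse whose entries are compactly supported measures.
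\end{lemma}

\begin{proof}
If $q=1$, take for $e$ an approximate identity times a basis vector. A weak-star limit point of the measures $S(e)\,dt$ is the corresponding column of a right inverse.

In the second case, choose a continuous $\chi$ supported in $I$ with integral $1$. For continuous compactly supported $f$, define the weak-star integral
\[
\bar Sf=\int_{\mathbb G}\delta_a*S\bigl(\chi\cdot(\delta_{-a}*f)\bigr)\,da.
\]
Its integrand is weak-star continuous and compactly supported in $a$. The operator $\bar S$ commutes with translations, and $P*\bar Sf=\int(\delta_a*\chi)f\,da=f$. On an interval of length $1$, only the values of $a$ in a set of bounded measure contribute. So $\|\bar Sf\|_\infty\le C'\|f\|_\infty$, and the support of $\bar Sf$ stays within a fixed distance of that of $f$. Translations act continuously on $\bar Sf$ in $L^\infty$, hence $\bar Sf$ is continuous. The Riesz representation theorem, applied to $f\mapsto(\bar Sf)(0)$, gives $\bar Sf=Z*f$ for a matrix $Z$ of compactly supported measures. This $Z$ is a right inverse of $P$.
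\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
By Lemma~\ref{lem:rank}, each item implies $\rank[M,B]=n$, so $M+BF$ is invertible for some matrix $F$. Replacing $M$ by $M+BF$ amounts to subtracting from $u$ the product of $F$ with the outgoing traces. It replaces $Q$ by $Q-BF(\Pi_-\delta_0+\Pi_+\Phi(1))$. None of the five items is affected, and we may assume that $M$ is invertible.

Assume Item~2, with $X,Y$ supported in $[-\ell,\ell]$. Given $\phi\in\cX^q$, let $w$ be the trace at $x=0$ of the uncontrolled solution on $\R$ that equals $\phi$ at time $0$. Let $w_0$ be equal to $w$ before time $2T_*+\ell$ and to $0$ afterwards. Since $Q*w=0$, the function $e=Q*w_0$ is supported in $[T_*+\ell,3T_*+\ell]$. By \eqref{eq:bezout},
\[
Q*(w_0-X*e)=Bu,\qquad u=Y*e.
\]
The function $w_0-X*e$ equals $w$ before time $T_*$ and vanishes after time $3T_*+2\ell$. So $u$, which is a bounded linear function of $\phi$, steers $\phi$ to $0$ in time $4T_*+2\ell$. As the uncontrolled flow is invertible, Item~3 follows. Clearly, Item~3 implies Items~1, 4, and~5.

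Assume now $L^q$-exact controllability in time $T$, and let $e\in L^q(\R,\R^n)$ be supported in $[0,1]$. Start from rest, apply the boundary forcing $e$ on $[0,1]$, and steer the resulting state to $0$ on $[1,T']$, where $T'=T+1$. By the open mapping theorem, we obtain $w,u$ supported in $[0,T']$ such that
\begin{equation}\label{eq:solve}
Q*w-Bu=e,\qquad \|w\|_q+\|u\|_q\le C\|e\|_q.
\end{equation}
Under Item~4, they can be chosen linear in $e$. Lemma~\ref{lem:bez}, with $P=[Q,-B\delta_0]$, shows that each of Items~1 and~4 implies Item~2.

It remains to deduce Item~2 from Item~5. If $\rank B=n$, then \eqref{eq:bezout} holds with $X=0$. Otherwise we may assume $m=1$. Set $\mathcal K=\Adj(Q)B$, so that $Q*\mathcal K=B\Delta$. Given $(w,u)$ as in \eqref{eq:solve} with $q=+\infty$, let $v$ be equal to $\Delta_+^{-1}*u$ before time $T'-T_+$ and to $0$ afterwards. Then
\[
S(e)=(w-\mathcal K*v,\ u-\Delta*v)
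\]
solves the same equation, is supported in a fixed compact set, and has norm at most $C'\|e\|_\infty$. By Lemma~\ref{lem:det}, its last component is supported in $[T'-T_*,T']$. We claim that there is only one bounded compactly supported solution with this last property. Then $S$ is linear, and Lemma~\ref{lem:bez} ends the proof.

To prove the claim, let $w,u$ be bounded and compactly supported with $Q*w=Bu$, where, after a translation, $u$ is supported in $[-T_-,T_+]$. Then $\Delta*w=\mathcal K*u$. Let $\chi\in L^\infty$ be supported in $[0,1]$. By \eqref{eq:solve}, $P*Z=\chi I_n$ for some compactly supported $Z$. Up to sign, the maximal minors of $P$ are $\Delta$ and the entries of $\mathcal K$. By the Cauchy--Binet formula, $\chi^{*n}$ belongs to the ideal they generate among compactly supported measures. Therefore $\chi^{*n}*u=\Delta*v'$ with $v'$ compactly supported, and
\[
\chi^{*n}*(\Delta_+^{-1}*u)=v'=\chi^{*n}*(\Delta_-^{-1}*u).
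\]
Letting $\chi$ run through an approximate identity, we get $\Delta_+^{-1}*u=\Delta_-^{-1}*u$. These locally bounded functions are supported in $[0,+\infty)$ and $(-\infty,0]$, respectively, so they vanish. Hence $u=0$, and $\Delta*w=0$ gives $w=0$.
\end{proof}

\section{Construction of the example}\label{sec:ex}

\subsection{Reduction to an equation on the circle}

We look for speeds of the form $\lambda_i=1/(1+\theta_i')$, where $\theta_i$ is smooth and nondecreasing and $\theta_i(0)=0$. Then $\tau_i=1+\theta_i(1)$. Define
\begin{equation}\label{eq:nu}
\nu_i=\delta_0-2\gamma_i(\theta_i)_\#dx,\qquad \cP(U_1,U_2)=\nu_1*U_1+\nu_2*U_2,
\end{equation}
and view $\cP$ as an operator from $L^q(\T)^2$ to $L^q(\T)$.

\begin{lemma}\label{lem:red}
Let $q\in[1,+\infty]$.
\begin{enumerate}
\item Consider a solution of \eqref{eq:ex} with initial state $(0,0,\phi)\in\cX^q$, such that $\sum_k\|u\|_{L^q(k,k+1)}<+\infty$ and $R(t,\cdot)\to0$ in $\cX^q$. Then $U=\sum_{k\ge0}u(\cdot+k)$ satisfies $(\cP U)(t)=-\phi(1-t)$ on $(0,1)$.
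\item If $\cP$ is onto $L^q(\T)$, then \eqref{eq:ex} is $L^q$-exactly controllable in every time $T\ge1+\max(\tau_1,\tau_2)$.
\item If $\cP$ is onto $L^2(\T)$, then \eqref{eq:ex} satisfies \eqref{eq:hautus}.
\end{enumerate}
\end{lemma}

\begin{proof}
For the initial state $(0,0,\phi)$, extend $u$ by zero to negative times. Then $R_i(t,x)=u_i(t-x-\theta_i(x))$ for $i=1,2$. Put $y(t)=R_3(t,1)$. Integrating the third equation along characteristics, we find, for $t\in(0,1)$ and integers $k\ge0$,
\begin{align}
y(k+t)&=R_3(k,1-t)-2\sum_{i=1}^2\gamma_i\int_{1-t}^1u_i(k+t-1-\theta_i(x))\,dx,\label{eq:y1}\\
y(k+1+t)&=y(k+t)+(\nu_1*u_1+\nu_2*u_2)(k+t).\label{eq:y2}
\end{align}
Equation~\eqref{eq:y1} gives $y(t)=\phi(1-t)$ and, under the assumptions of Item~1, $y(k+\cdot)\to0$ in $L^q(0,1)$. Summing \eqref{eq:y2} over $k$ proves Item~1.

For Item~2, the values of $u_i$ on $(T-\tau_i,T)$ bring $R_1$ and $R_2$ to any target. By linearity, it remains to reach every state $(0,0,\psi)$ from rest. Take $u$ supported in $[0,1]$. Then $R_1$ and $R_2$ vanish from time $T$ on, and $\nu_i*u_i$ is supported in $[0,\tau_i]$. By \eqref{eq:y2}, $R_3(T,x)=y(T+1-x)=(\cP U)(T-x)$, which is arbitrary.

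For Item~3, a direct computation gives $g^TB=(g_1+g_3,\ g_2+g_3)$ and
\[
g^TH(p)=\bigl(e^{p\tau_1}(g_1+g_3-g_3\widehat\nu_1(p)),\ e^{p\tau_2}(g_2+g_3-g_3\widehat\nu_2(p)),\ g_3(e^p-1)\bigr).
\]
Suppose that both vectors tend to $0$ along a sequence with $\|g\|=1$. Then $g_3$ stays away from $0$, the distance from $p$ to $2\pi\mathrm i\Z$ tends to $0$, and $\widehat\nu_1(p),\widehat\nu_2(p)\to0$. The functions $\widehat\nu_i$ are Lipschitz on vertical strips, so the Fourier coefficients of $\nu_1$ and $\nu_2$ tend to $0$ along a common sequence of integers. The adjoint of $\cP$ is then not bounded below on $L^2(\T)$, a contradiction.
\end{proof}

\subsection{A pair of singular measures}

Consider the polynomials
\[
\sigma_1=\frac{1+z}2,\qquad \rho=\frac{3-2z+18z^2+16z^3}{35},\qquad
\sigma_2=\sigma_1\rho=\frac{3+z+16z^2+34z^3+16z^4}{70}.
\]
Both $\sigma_1$ and $\sigma_2$ are probability polynomials, with coefficients denoted by $\sigma_{i,k}$. Their quotient $\rho$ has a negative coefficient, so it does not satisfy Jensen's inequality. The key observation is that it does so for squares after averaging by $\sigma_1$. This is a dual form of the ``less noisy'' comparison of \cite{KM,MP}.

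\begin{lemma}\label{lem:jensen}
For every $a\in\R$ and $h\in L^\infty(\T)$, one has $\sigma_1[a]*(\rho[a]*h)^2\le\sigma_2[a]*h^2$.
\end{lemma}

\begin{proof}
Fix $t$, let $h_k=h(t-ka)$, and let $\bar h=\sum_k\sigma_{2,k}h_k$. Set
\[
\omega=\frac{(1-z)\rho}2=\frac{3-5z+20z^2-2z^3-16z^4}{70}.
\]
Since $\rho=\sigma_2+\omega$ and $z\rho=\sigma_2-\omega$, the left-hand side at $t$ equals $\bar h^2+(\sum_k\omega_kh_k)^2$. We have $\sum_k\omega_k=0$ and
\[
\sum_{k=0}^4\frac{\omega_k^2}{\sigma_{2,k}}=\frac1{70}\Bigl(3+25+25+\frac2{17}+16\Bigr)<1.
\]
By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_k\omega_kh_k\Bigr)^2=\Bigl(\sum_k\omega_k(h_k-\bar h)\Bigr)^2\le\sum_k\sigma_{2,k}h_k^2-\bar h^2.\qedhere
\]
\end{proof}

Let $N_0=1,N_1,N_2,\dots$ be integers such that
\begin{equation}\label{eq:N}
N_{j+1}/N_j\ \text{ is an integer and }\ N_{j+1}/N_j\ge j+10,
\end{equation}
and put $a_j=1/N_j$. Define the infinite convolutions
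\[
\mu_i=\sigma_i[a_1]*\sigma_i[a_2]*\cdots,\qquad i=1,2.
\]
Thus $\mu_i$ is the law of $\sum_{j\ge1}\xi_ja_j$, where the $\xi_j$ are independent and equal to $k$ with probability $\sigma_{i,k}$. We set
\[
\cP_0(U_1,U_2)=(\delta_0-\gamma_1\mu_1)*U_1+(\delta_0-\gamma_2\mu_2)*U_2.
\]

\begin{proposition}\label{prop:onto}
Under \eqref{eq:gamma}, the operator $\cP_0\colon L^q(\T)^2\to L^q(\T)$ is onto for every $q\in(1,+\infty]$.
\end{proposition}

\begin{proof}
By successive approximation, it suffices to find $C>0$ and $\vartheta<1$ such that every $h$ with $\|h\|_q\le1$ satisfies $\|\cP_0U-h\|_q\le\vartheta$ for some $U$ with $\|U\|_q\le C$.

Let $\mu_i^{(k)}=\sigma_i[a_1]*\dots*\sigma_i[a_k]$ and $\rho^{(k)}=\rho[a_1]*\dots*\rho[a_k]$, so that $\mu_2^{(k)}=\mu_1^{(k)}*\rho^{(k)}$. The measure $\mu_i$ is the convolution of $\mu_i^{(k)}$ with a probability measure on $[0,5a_{k+1}]$. Since $q'<+\infty$, it follows that
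\begin{equation}\label{eq:strong}
\check\mu_i^{(k)}*f\to\check\mu_i*f\quad\text{in }L^{q'}(\T),\qquad f\in L^{q'}(\T).
\end{equation}

Consider first $q=+\infty$. Convolutions commute, and the measures $\sigma_i[a_j]$ are positive. So Lemma~\ref{lem:jensen} can be applied to one factor at a time, which gives
\[
\mu_1^{(k)}*(\rho^{(k)}*h)^2\le\sigma_2[a_k]*\mu_1^{(k-1)}*(\rho^{(k-1)}*h)^2\le\dots\le\mu_2^{(k)}*h^2\le1.
\]
Let $g_k$ be the truncation of $\rho^{(k)}*h$ at the levels $\pm L$, where $L=\sqrt{\gamma_1}/2$. This is the nonlinear step. Since $|y|-L\le y^2/(4L)$ for all real $y$,
\[
\bigl|\mu_2^{(k)}*h-\mu_1^{(k)}*g_k\bigr|\le\mu_1^{(k)}*\bigl|\rho^{(k)}*h-g_k\bigr|\le\frac1{4L}.
\]
By \eqref{eq:strong}, a weak-star limit point $g$ of $(g_k)$ satisfies $\|g\|_\infty\le L$ and $\|\mu_2*h-\mu_1*g\|_\infty\le1/(4L)$. For $U=(-\gamma_2g/\gamma_1,\,h)$, we get
\[
\|\cP_0U-h\|_\infty=\gamma_2\Bigl\|\mu_1*g-\mu_2*h-\frac g{\gamma_1}\Bigr\|_\infty\le\gamma_2\Bigl(\frac1{4L}+\frac L{\gamma_1}\Bigr)=\frac{\gamma_2}{\sqrt{\gamma_1}}<1.
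\]

Let now $1<q<+\infty$. By Proposition~\ref{prop:contr}, there is an integer $d\ge1$ such that convolution by $\rho^d[a]$ has norm at most $1$ on $L^q(\T)$ for every $a$. So the functions $(\rho^{(k)})^{*d}*h$ lie in the unit ball. By \eqref{eq:strong}, a weak limit point $g$ of them satisfies $\mu_1^{*d}*g=\mu_2^{*d}*h$. With $\vartheta=(\gamma_2/\gamma_1)^d<1$, we obtain
\[
(\delta_0-\gamma_2^d\mu_2^{*d})*h-\vartheta\,(\delta_0-\gamma_1^d\mu_1^{*d})*g=h-\vartheta g.
\]
Since $\delta_0-\gamma_i\mu_i$ divides $\delta_0-\gamma_i^d\mu_i^{*d}$, the left-hand side is $\cP_0U$ with $\|U\|_q\le C$.
\end{proof}

We next show that the negative coefficient of $\rho$ forbids a B\'ezout identity, even after absolutely continuous perturbations. The test functions below play the role of a generalized character in the sense of \v{S}reider \cite{Sr}.

\begin{proposition}\label{prop:nobez}
Assume \eqref{eq:gamma}, and let $\nu_i=\delta_0-\gamma_i\mu_i-\alpha_i$, where $\alpha_1,\alpha_2$ are finite absolutely continuous measures. Then there are no finite measures $Z_1,Z_2$ on $\T$ such that $\nu_1*Z_1+\nu_2*Z_2=\delta_0$.
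\end{proposition}

\begin{proof}
We first choose two parameters. For $s\in(0,1/5]$, let $\beta_i(s)=\sigma_i(-s)/\sigma_i(s)\in(0,1)$. As $s\to0$, we have $\beta_1=1-2s+O(s^2)$ and $\beta_2=1-\frac23s+O(s^2)$, so $\log\beta_1/\log\beta_2\to3$. At $s=1/5$, we have $\beta_1=2/3$ and $\beta_2=998/1293<4/5$, so this ratio is less than $2$. By \eqref{eq:gamma}, $\log\gamma_1/\log\gamma_2\in(2,3)$. Hence there are $s\in(0,1/5)$ and $\zeta>0$ such that
\begin{equation}\label{eq:szeta}
\beta_i(s)^\zeta=1/\gamma_i,\qquad i=1,2.
\end{equation}

Let $\mathcal G\subset\T$ be the $\sigma$-compact subgroup of all sums $\sum_{j\ge1}k_ja_j$, where $(k_j)$ is a bounded sequence of integers. For every $l$, the sums with $\sup|k_j|\le K$ are covered by $(2K+1)^l$ arcs of length $4Ka_{l+1}$. By \eqref{eq:N}, $\mathcal G$ has Lebesgue measure zero.

Let $\{y\}\in[-1/2,1/2)$ be the representative of $y$ modulo $1$, and define integer-valued Borel functions on $\T$ by
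\[
c_j(t)=\frac{N_j}{N_{j-1}}\{N_{j-1}t\}-\{N_jt\},\qquad j\ge1.
\]
If $t=\sum k_la_l$ with $(k_l)$ bounded, then $\{N_jt\}=N_j\sum_{l>j}k_la_l$ for large $j$, and so $c_j(t)=k_j$ for large $j$. Set
\[
\varphi_l(t)=\mathbf 1_{\mathcal G}(t)\left|\frac{\sum_{j=1}^l(-s)^{c_j(t)}}{\sum_{j=1}^ls^{c_j(t)}}\right|^\zeta.
\]
These are Borel functions with $0\le\varphi_l\le1$ and $\varphi_l(0)=1$.

Fix $t\in\mathcal G$, and let $\xi=\sum\xi_ja_j$ have law $\mu_i$, as above. The sequence $(c_j(t))$ is bounded, and $c_j(t+\xi)=c_j(t)+\xi_j$ for large $j$. By the strong law of large numbers for uniformly bounded independent variables, almost surely and for both signs,
\[
\frac1l\sum_{j=1}^l(\pm s)^{c_j(t+\xi)}-\sigma_i(\pm s)\,\frac1l\sum_{j=1}^l(\pm s)^{c_j(t)}\to0.
\]
The averages with the plus sign are bounded away from $0$. With \eqref{eq:szeta}, this gives $\gamma_i\varphi_l(t+\xi)-\varphi_l(t)\to0$ almost surely. If $t\notin\mathcal G$, both terms vanish, because $\xi\in\mathcal G$. Moreover, $\int\varphi_l(t+y)\,d\alpha_i(y)=0$ for every $t$, since $\mathcal G$ is negligible. Therefore
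\[
\int\varphi_l(t+y)\,d\nu_i(y)\to0\qquad\text{for every }t\in\T.
\]
By dominated convergence, $\int\varphi_l\,d(\nu_i*Z_i)\to0$ for every finite measure $Z_i$. As $\int\varphi_l\,d\delta_0=1$, the result follows.
\end{proof}

\begin{remark}
By duality and regularization, the case $q=+\infty$ of Proposition~\ref{prop:onto} gives $c>0$ such that $\sum_i\|(\delta_0-\gamma_i\mu_i)*Z\|\ge c\|Z\|$, in total variation, for every measure $Z$ on $\T$. So the measure algebra of $\T$ has a proper ideal with two generators that does not consist of joint topological divisors of zero. Maximal ideals in the Shilov boundary always consist of such divisors \cite{Zel}. This strengthens, for the circle, the theorem of Taylor and Johnson \cite{Taylor,Johnson} that the Shilov boundary of the measure algebra is not its whole maximal ideal space.
\end{remark}

\subsection{Choice of the speeds}

\begin{lemma}\label{lem:real}
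Let $r\ge0$ be an integer and $\varepsilon>0$. There exist a sequence $(N_j)$ satisfying \eqref{eq:N} and nondecreasing functions $\theta_1,\theta_2\in C^\infty([0,1])$ such that $\theta_i(0)=0$, $\|\theta_i'\|_{C^r}\le\varepsilon$, and $(\theta_i)_\#dx-\frac12\mu_i$ is absolutely continuous.
\end{lemma}

\begin{proof}
Fix $i$ and let $b\in\{1,4\}$ be the degree of $\sigma_i$. For a word $v\in\{0,\dots,b\}^j$, put $\varpi_v=\sigma_{i,v_1}\cdots\sigma_{i,v_j}$. Starting from $J_\emptyset=[0,1]$, we define closed intervals $J_v$ of length $\frac12(1+2^{-j})\varpi_v$. The intervals $J_{v0},\dots,J_{vb}$ have total length less than that of $J_v$. We place them in $J_v$ in this order, with the first and last at its ends, separated by $b$ open gaps of equal length. These are the gaps of generation $j+1$. The limiting Cantor set $\mathcal C$ satisfies $|\mathcal C\cap J_v|=\varpi_v/2$.

On each gap, choose a $C^\infty$ function with integral $1$ that is positive on the gap and zero elsewhere. Let $f_j$ be the sum of these functions over the gaps of generation $j$. Nothing so far depends on $(N_j)$. We now choose this sequence so that \eqref{eq:N} holds and $a_j\|f_j\|_{C^{r+j}}\le\varepsilon2^{-j}$ for all $j\ge1$ and both values of $i$. Set
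\[
s_j=b\sum_{l>j}a_l,\qquad \eta_j=a_j-s_j\in(0,a_j),\qquad \theta_i(x)=\sum_{j\ge1}\eta_j\int_0^xf_j.
\]
Then $\theta_i$ is smooth and nondecreasing, and $\|\theta_i'\|_{C^r}\le\varepsilon$.

We have $s_j=b\eta_{j+1}+(b+1)s_{j+1}$ and $(b+1)^js_j\to0$. So, for a word $v$ of length $j$, the increment of $\theta_i$ over $J_v$ is $\sum_{l>j}b(b+1)^{l-j-1}\eta_l=s_j$. Over such an interval followed by a gap of generation $j$, the increment is $s_j+\eta_j=a_j$. Hence $\theta_i(x)=\sum_jv_ja_j$ at the point $x\in\mathcal C$ with address $(v_1,v_2,\dots)$. The image of $\mathbf 1_{\mathcal C}\,dx$ under $\theta_i$ is therefore $\mu_i/2$. On each gap $\theta_i'>0$, so the image of the rest of the Lebesgue measure is absolutely continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\theta_i$ from Lemma~\ref{lem:real}, with $\varepsilon$ small, and $\lambda_i=1/(1+\theta_i')$. The measures in \eqref{eq:nu} are then $\nu_i=\delta_0-\gamma_i\mu_i-\alpha_i$, with $\alpha_i$ absolutely continuous. For each $k\in\Z$, at most one pair $(\gamma_1,\gamma_2)$ makes the $k$th Fourier coefficients of $\nu_1$ and $\nu_2$ both vanish. We exclude these countably many pairs.

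Let $q\in(1,+\infty]$. The operators $\cP$ and $\cP_0$ are the adjoints of operators $A,A_0\colon L^{q'}(\T)\to L^{q'}(\T)^2$, with $Af=(\check\nu_1*f,\check\nu_2*f)$. Recall that an operator between Banach spaces is bounded below if and only if its adjoint is onto \cite[Theorem~2.21]{Brezis}. By Proposition~\ref{prop:onto}, $A_0$ is bounded below. The difference $A-A_0$ is compact, since it consists of convolutions by integrable functions on $\T$. Also, $A$ is injective, by our choice of $(\gamma_1,\gamma_2)$. If $\|f_k\|_{q'}=1$ and $Af_k\to0$, then a subsequence of $(A_0f_k)$, and hence of $(f_k)$, converges, which contradicts injectivity. So $A$ is bounded below and $\cP$ is onto. Item~1 follows from Lemma~\ref{lem:red}.

If \eqref{eq:ex} were $L^1$-null controllable, $\cP$ would be onto $L^1(\T)$ by Lemma~\ref{lem:red}. The open mapping theorem and Lemma~\ref{lem:bez} would then contradict Proposition~\ref{prop:nobez}. This proves Item~2.

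Finally, let $\cU$ be a stabilizing law that is Lipschitz on the closed ball of center $\phi_0$ and radius $c>0$. Since the system is linear, the map
\[
\phi\mapsto\frac{\|\phi\|_\infty}c\left(\cU\Bigl(\phi_0+\frac{c\,\phi}{\|\phi\|_\infty}\Bigr)-\cU(\phi_0)\right),\qquad 0\mapsto0,
\]
is again a stabilizing law, and it is globally Lipschitz. Periodization is bounded from $W$ to $L^\infty(\T)^2$. So Lemma~\ref{lem:red} provides a Lipschitz map $S\colon L^\infty(\T)\to L^\infty(\T)^2$ with $\cP S(h)=h$.

We linearize $S$ by a classical argument (see \cite[Chapter~7]{BL}). Let $\mathfrak M$ be a translation-invariant mean on the bounded functions on the abelian group $L^\infty(\T)$. Define $S_1h\in L^\infty(\T)^2$ by
\[
\langle S_1h,f\rangle=\mathfrak M\bigl(g\mapsto\langle S(g+h)-S(g),f\rangle\bigr),\qquad f\in L^1(\T)^2.
\]
By invariance, $S_1$ is additive, and $\|S_1h\|_\infty\le\operatorname{Lip}(S)\|h\|_\infty$. So $S_1$ is linear and bounded. Taking $f$ in the range of $A$ gives $\cP S_1h=h$. Lemma~\ref{lem:bez} again contradicts Proposition~\ref{prop:nobez}, and Item~3 is proved.
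\end{proof}

\begin{remark}
The example separates the conjugate exponents $1$ and $+\infty$. We do not know whether $L^q$- and $L^{q'}$-exact controllability of \eqref{eq:sys} can differ when $1<q<+\infty$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BC} G.~Bastin and J.-M.~Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis, Vol.~1}. Amer. Math. Soc., 2000.
\bibitem{BB} J.~Bourgain and H.~Brezis. On the equation $\operatorname{div}Y=f$ and application to control of phases. \emph{J. Amer. Math. Soc.}, 16:393--426, 2003.
\bibitem{Brezis} H.~Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.
\bibitem{CFMS} Y.~Chitour, S.~Fueyo, G.~Mazanti, and M.~Sigalotti. Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems. arXiv:2310.04088.
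\bibitem{CN} J.-M.~Coron and H.-M.~Nguyen. Optimal time for the controllability of linear hyperbolic systems in one-dimensional space. \emph{SIAM J. Control Optim.}, 57:1127--1156, 2019.
\bibitem{FC} S.~Fueyo and Y.~Chitour. A corona theorem for an algebra of Radon measures with an application to exact controllability for linear controlled delayed difference equations. arXiv:2311.15915.
\bibitem{HO} L.~Hu and G.~Olive. Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls. \emph{J. Math. Pures Appl.}, 148:24--74, 2021.
\bibitem{HOsurvey} L.~Hu and G.~Olive. Control of 1D first-order linear hyperbolic systems: a brief survey. arXiv:2610.00139.
\bibitem{Igari} S.~Igari. Functions of $L^p$-multipliers. \emph{T\^ohoku Math. J.}, 21:304--320, 1969.
\bibitem{Johnson} B.~E.~Johnson. The \v{S}ilov boundary of $M(G)$. \emph{Trans. Amer. Math. Soc.}, 134:289--296, 1968.
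\bibitem{KM} J.~K\"orner and K.~Marton. Comparison of two noisy channels. In \emph{Topics in Information Theory}, pages 411--423. North-Holland, 1977.
\bibitem{MP} A.~Makur and Y.~Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory}, 64:5704--5725, 2018.
\bibitem{Prz} K.~M.~Przy{\l}uski. Controllability does not imply stabilizability. \emph{Systems Control Lett.}, 10, 1988.
\bibitem{Rudin} W.~Rudin. Projections on invariant subspaces. \emph{Proc. Amer. Math. Soc.}, 13:429--432, 1962.
\bibitem{Russell} D.~L.~Russell. Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions. \emph{SIAM Rev.}, 20:639--739, 1978.
\bibitem{Sarnak} P.~Sarnak. Spectra of singular measures as multipliers on $L^p$. \emph{J. Funct. Anal.}, 37:302--317, 1980.
\bibitem{Sr} Yu.~A.~\v{S}reider. The structure of maximal ideals in rings of measures with convolution. \emph{Mat. Sb.}, 27:297--318, 1950.
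\bibitem{Taylor} J.~L.~Taylor. The Shilov boundary of the algebra of measures on a group. \emph{Proc. Amer. Math. Soc.}, 16:941--945, 1965.
\bibitem{WP} N.~Wiener and H.~R.~Pitt. On absolutely convergent Fourier--Stieltjes transforms. \emph{Duke Math. J.}, 4:420--436, 1938.
\bibitem{Zafran} M.~Zafran. On the spectra of multipliers. \emph{Pacific J. Math.}, 47:609--626, 1973.
\bibitem{Zel} W.~\.{Z}elazko. On a certain class of non-removable ideals in Banach algebras. \emph{Studia Math.}, 44:87--92, 1972.
\end{thebibliography}

\appendix
\section{Appendix}

The following estimate was used for finite $q$ in Proposition~\ref{prop:onto}. It fails for $q=1$ and $q=+\infty$, because the coefficient of $z$ in every power of $\rho$ is negative.

\begin{proposition}\label{prop:contr}
For every $q\in(1,+\infty)$, there exists an integer $d\ge1$ such that $\|\rho^d[a]*f\|_q\le\|f\|_q$ for all $a\in\R$ and $f\in L^q(\T)$.
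\end{proposition}

\begin{proof}
By duality, we may assume $q\ge2$. Constants depend only on $q$. Call a Laurent polynomial $\sigma$ \emph{contractive} if $\|\sigma[a]*f\|_q\le\|f\|_q$ for all $a$ and $f$. This property is preserved by convex combinations and by multiplication by powers of $z$.

\emph{Step 1.} We show that there is $c_0>0$ such that $\sigma_1+\eta z^k(1-z)$ is contractive whenever $|\eta|\le c_0(|k|+1)^{-2}$.

Let $F(y)=|y|^q$ and $V(y)=|y|^{q/2}\operatorname{sign}y$. The three quantities
\[
|V(x)-V(y)|^2,\qquad |x-y|^2\max(|x|,|y|)^{q-2},\qquad \frac{F(x)+F(y)}2-F\Bigl(\frac{x+y}2\Bigr)
\]
are comparable. Indeed, by homogeneity and symmetry we can take $x=1$ and $y\in[-1,1)$, where their ratios are continuous and positive, with finite positive limits as $y\to1$.

Let $y_0,\dots,y_3$ be real numbers, $K$ their largest modulus, $\delta$ their largest difference, and $\bar y=(y_0+y_1)/2$. For $|\eta|\le1$, Taylor's formula at $\bar y$ gives
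\begin{align*}
F(\bar y+\eta(y_2-y_3))&=F(\bar y)+\eta F'(\bar y)(y_2-y_3)+O(\eta^2\delta^2K^{q-2}),\\
F(y_2)-F(y_3)&=F'(\bar y)(y_2-y_3)+O(\delta^2K^{q-2}).
\end{align*}
The largest or the smallest $y_j$ has modulus $K$, so $\delta^2K^{q-2}\le C\sum_{j,l}|V(y_j)-V(y_l)|^2$. Therefore
\begin{align*}
F(\bar y+\eta(y_2-y_3))\le{}&\frac{F(y_0)+F(y_1)}2+\eta\bigl(F(y_2)-F(y_3)\bigr)\\
&-c\,|V(y_0)-V(y_1)|^2+C|\eta|\sum_{j,l}|V(y_j)-V(y_l)|^2.
\end{align*}
Apply this to the values of $f$ at $t$, $t-a$, $t-ka$, and $t-(k+1)a$, and integrate over $\T$. The term $F(y_2)-F(y_3)$ has integral zero. Let $E=\|V(f)-\delta_a*V(f)\|_2$. By the triangle inequality, each difference $V(y_j)-V(y_l)$ has $L^2$ norm at most $(|k|+1)E$. Hence
\[
\bigl\|(\sigma_1+\eta z^k(1-z))[a]*f\bigr\|_q^q\le\|f\|_q^q-cE^2+C'|\eta|(|k|+1)^2E^2,
\]
which proves the claim.

\emph{Step 2.} Let $|\sigma|$ denote the sum of the moduli of the coefficients of $\sigma$. Write
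\[
\rho=\frac{32}{35}z^2\sigma_1+\frac3{35}\rho_0,\qquad \rho_0=\frac{3-2z+2z^2}3.
\]
Then $\rho_0(1)=1$, $|\rho_0|=7/3$, and $\sigma_1\rho_0=(3+z+2z^3)/6$ is a probability polynomial. By the binomial formula, $\rho^d=\sum_{j=0}^dw_j\Theta_j$, where
\[
w_j=\binom dj\Bigl(\frac3{35}\Bigr)^j\Bigl(\frac{32}{35}\Bigr)^{d-j},\qquad \Theta_j=(z^2\sigma_1)^{d-j}\rho_0^j.
\]
For $j<d/2$, the polynomial $\Theta_j$ is $\sigma_1$ times a probability polynomial. So
\[
\rho^d=\sigma_1\Psi+\kappa,\qquad \kappa=\sum_{j\ge d/2}w_j(\Theta_j-\sigma_1),
\]
where $\Psi$ is a probability polynomial, and $\Psi$ and $\kappa$ have degree at most $3d$. Moreover, $\kappa(1)=0$ and
\[
|\kappa|\le2\sum_{j\ge d/2}\binom dj5^{-j}\le2\,(4/5)^{d/2}.
\]
Thus $\kappa=(1-z)\sum_{k=0}^{3d-1}b_kz^k$, with $\eta:=\sum_k|b_k|\le6d\,(4/5)^{d/2}$. We have $\eta>0$, since $\rho^d$ has a negative coefficient. Consequently,
\[
\rho^d=\sum_{l,k}\Psi_l\frac{|b_k|}\eta\;z^l\Bigl(\sigma_1+\eta\operatorname{sign}(b_k)\,z^{k-l}(1-z)\Bigr).
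\]
This is a convex combination in which $|k-l|\le3d$. For large $d$, we have $\eta\le c_0(3d+1)^{-2}$, and $\rho^d$ is contractive by Step~1.
\end{proof}

\end{document}
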